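# Three Entropy Axioms Force the Covariance Density Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance density neural networks and the spectral theory of network entropy both replace a matrix $C$ by the Gibbs matrix $e^{-\beta C}/\operatorname{Tr}e^{-\beta C}$. We derive this choice from three conditions on an entropy, none of which mentions a density matrix or a temperature. Consider a continuous function of the eigenvalues of $m\times m$ covariance matrices, or of weighted graph Laplacians, defined for every $m$. Suppose that (i) it lies in $[0,\log m]$ and equals $\log m$ on flat spectra, (ii) it is additive under Kronecker sums, and (iii) on a direct sum it exceeds the larger entropy of the two blocks by at most $o(\log m)$. We prove that it is an average of Rényi entropies, of orders in $[1,\infty]$, of the Gibbs matrix at a single, uniquely determined $\beta\in\mathbb R$. Every such average satisfies the conditions, and $o(\log m)$ cannot be relaxed to $\varepsilon\log m+O(1)$.

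None of these entropies except $\log m$ is sub-additive under sums of covariance matrices, which refutes a theorem of Roy, Moshfeghi and Smith. On Laplacians, sub-additivity holds exactly when $\beta\ge0$. We also classify the continuous, normalised, spectral effective ranks that are multiplicative under Kronecker products and sub-additive under sums.

## 1 Introduction

When multivariate data come without a graph, a graph neural network has to build its shift operator from the data. CoVariance Neural Networks use the covariance matrix $C$ itself (Sihag et al., 2022; 2026). Roy et al. (2026) treat $C$ as a Hamiltonian and use
$$\rho_\beta(C)=\frac{e^{-\beta C}}{\operatorname{Tr}e^{-\beta C}},$$
with inverse temperatures $\beta$ of either sign. They propose the von Neumann entropy $S_\beta(C)$ of this matrix as an entropy for covariance matrices. It is finite on singular matrices and responds to their scale. The construction is adapted from De Domenico & Biamonte (2016), who introduced it for graph Laplacians.

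Two questions about its foundations remain.

1. **Why this matrix?** The exponential comes from an analogy with statistical mechanics. There are many other ways to turn eigenvalues into probabilities, and an entropy of $C$ need not involve a probability distribution at all.
2. **Which entropies are valid?** Both papers support their definition by sub-additivity under matrix sums. Neither determines which other entropies obey the same laws. For covariance matrices, the claimed inequality turns out to be false.

In this work, we answer both questions with a classification theorem. We start from an arbitrary continuous function of the spectrum and impose a normalisation, extensivity, and a weak bound on the entropy of mixing. These conditions produce a unique temperature, and the function must be an average of Rényi entropies of $\rho_\beta(C)$ (Theorem 1). Negative temperatures arise on the same footing as positive ones.

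We then determine which of these entropies are sub-additive (Theorem 3) and which are stable uniformly in the dimension (Proposition 4). Applied to the logarithm of a covariance matrix, the theorem classifies the effective ranks that obey the sum and product laws of ordinary rank (Theorem 5). All proofs are in the Appendix.

## 2 Background and Motivation

### Overview

**Two ways to combine systems.** The direct sum $A\oplus B$ is the covariance of two uncorrelated groups of variables, or the Laplacian of a disjoint union. The Kronecker sum
$$A\boxplus B=A\otimes I+I\otimes B$$
is the Laplacian of a Cartesian product and the Hamiltonian of two non-interacting systems. It is also the covariance of an array formed by adding a purely spatially correlated component to an independent, purely temporally correlated one. An entropy should be additive under $\boxplus$. Under $\oplus$ it should grow very little, since the only new uncertainty is the choice of block.

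**Characterisations of entropy.** The theorems of Aczél et al. (1974) and Ochs (1975) take a probability vector or density matrix as given, so they do not say which one to attach to $C$. The closest results for scalar functionals are those of Mu et al. (2021; 2024). They represent additive divergences as mixtures of Rényi divergences, and additive statistics as mixtures of normalised log-moment-generating functions. Both representations rest on monotonicity in a stochastic order. That assumption is unavailable here: a function that is monotone in the eigenvalues and unchanged by adding white noise is constant in each dimension.

The multiplicative characterisations of $\ell_p$ norms and power means (Aubrun & Nechita, 2011; Leinster, 2012) also concern monotone functions. Bilmes et al. (2026) study submodularity for spectral functions already in trace form.

**Characterisations of Gibbs states.** Lenard (1978) derives Gibbs states from complete passivity. Sandomirskiy & Tamuz (2025) show that Boltzmann reweighting is the only support-preserving reweighting compatible with independent systems. In both cases the unknown is a state. Our unknown is one number per matrix, and the existence of a state behind it is part of the conclusion.

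**Definition 1 (Gibbs–Rényi Entropies).** For a density matrix $\rho$ and $1<\alpha<\infty$, let $H_\alpha(\rho)=(1-\alpha)^{-1}\log\operatorname{Tr}\rho^\alpha$. The endpoint cases are $H_1(\rho)=-\operatorname{Tr}\rho\log\rho$ and $H_\infty(\rho)=-\log\|\rho\|$, where $\|\cdot\|$ is the operator norm. For $\beta\in\mathbb R$ and a Borel probability measure $\pi$ on $[1,\infty]$, set
$$\mathcal E_{\beta,\pi}(C)=\int_{[1,\infty]}H_\alpha\bigl(\rho_\beta(C)\bigr)\,d\pi(\alpha).$$
Thus $S_\beta=\mathcal E_{\beta,\delta_1}$, and $\mathcal E_{0,\pi}=\log m$ in dimension $m$.

**Definition 2 (Valid Entropy).** Take as domain either all real positive semidefinite matrices, or the Laplacians of all finite graphs with non-negative edge weights. A *spectral function* is a real function on this domain that depends only on the eigenvalues with multiplicity, and does so continuously in each dimension. It is a *valid entropy* if it satisfies the following.

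- **(A1) Range.** $0\le\mathcal E(C)\le\log m$ in dimension $m$, with equality on the right when all eigenvalues coincide.
- **(A2) Extensivity.** $\mathcal E(A\boxplus B)=\mathcal E(A)+\mathcal E(B)$.
- **(A3) Sub-extensive mixing.** There is a function $K(m)=o(\log m)$ such that, whenever $A\oplus B$ has dimension $m$,
$$\mathcal E(A\oplus B)\le\max\{\mathcal E(A),\mathcal E(B)\}+K(m).$$

With $K(m)=\log m$, the last inequality would follow from (A1). Axiom (A3) asks only that this trivial bound can be improved by a factor tending to zero.

> **Takeaway.** The axioms describe how an entropy behaves when systems are combined. They assume no formula, no differentiability and no monotonicity.

## 3 Covariance Density Entropies

**Theorem 1 (Classification of Valid Entropies).** *On either domain, a spectral function $\mathcal E$ is a valid entropy if and only if $\mathcal E=\mathcal E_{\beta,\pi}$ for some $\beta\in\mathbb R$ and some probability measure $\pi$ on $[1,\infty]$. The number $\beta$ is unique, and $\pi$ is unique when $\beta\ne0$. Every valid entropy satisfies*
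$$e^{\mathcal E(A\oplus B)}\le e^{\mathcal E(A)}+e^{\mathcal E(B)}.\tag{1}$$

A single Rényi entropy of order $0<\alpha<1$ is included, because $H_\alpha(\rho_\beta)=H_{1/\alpha}(\rho_{\alpha\beta})$.

**Where the temperature comes from.** We encode an integer spectrum by the polynomial $P$ whose coefficients are its multiplicities. A tensor-power argument upgrades (A3) to (1), so $N=e^{\mathcal E}$ is a convex and multiplicative function of $P$. The identity
$$(P+uQ)(P-uQ)=P^2-u^2Q^2$$
then forces $N$ to be differentiable. Its logarithmic derivative is a linear functional $\Lambda$ on rational functions, and convexity becomes the *reversed* Cauchy–Schwarz inequality $\Lambda(f^2)\le\Lambda(f)^2$.

Such a functional is a non-positive measure away from one exceptional point. That point is the temperature. The bounds in (A1) turn the remaining measure into a distribution of Rényi orders.

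**Sharpness of the hypotheses.** For $0<\beta<\beta'$ and $0<\varepsilon<1$, the function $(1-\varepsilon)S_\beta+\varepsilon S_{\beta'}$ satisfies (A1), (A2), and the mixing bound with $K(m)=\varepsilon\log m+\log2$. It is not valid (Appendix A.1, Step 6). Hence the growth condition in (A3) is optimal, and averaging over a bank of temperatures can destroy validity.

The other hypotheses also matter. On graphs, the logarithm of the number of components fails only continuity. The function $\log m-\operatorname{Var}(\lambda_1,\dots,\lambda_m)$ fails only non-negativity, and $\log\sum_i(1+\lambda_i)^{-1}$ fails only extensivity.

The conclusion does survive bounded errors in the axioms.

**Corollary 2 (Approximate Axioms).** *Suppose that a spectral function $\mathcal E$ satisfies (A3), and that each relation in (A1) and (A2) holds up to an additive constant $\varepsilon$. Then $|\mathcal E-\mathcal E_{\beta,\pi}|\le\varepsilon$ in all dimensions, for some $\beta$ and $\pi$.*

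> **Takeaway.** Every valid entropy is a function of one covariance density matrix. The only freedom is the temperature and an average over Rényi orders.

## 4 Applications

### 4.1 Sub-Additivity under Pooling

Covariance matrices are added when subjects are pooled, and Laplacians are added when network layers are aggregated. Call $\mathcal E$ *sub-additive* if $\mathcal E(A+B)\le\mathcal E(A)+\mathcal E(B)$ throughout its domain.

**Theorem 3 (Sub-Additivity).** *Let $\mathcal E=\mathcal E_{\beta,\pi}$.*

*(a) If $\beta\ne0$, then over $m\times m$ covariance matrices*
$$\sup_{A,B}\,\bigl[\mathcal E(A+B)-\mathcal E(A)-\mathcal E(B)\bigr]=\log m.$$
*Hence $\log m$ is the only sub-additive valid entropy of covariance matrices.*

*(b) If $\beta>0$, then all covariance matrices $A,B$ of equal size satisfy*
$$\mathcal E(A+B)\le\mathcal E(A)+\mathcal E(B)+\beta\bigl[\lambda_{\min}(A+B)-\lambda_{\min}(A)-\lambda_{\min}(B)\bigr].$$

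*(c) On graph Laplacians, $\mathcal E$ is sub-additive if and only if $\beta\ge0$.*

Part (a) contradicts the sub-additivity theorem in the appendix of Roy et al. (2026). Their proof shifts both matrices to be singular and then takes the sum to be singular, which requires a common null vector. Part (b) restores the missing term in that argument, which goes back to De Domenico & Biamonte (2016). The term vanishes for Laplacians and for covariances of average-referenced EEG, since these annihilate the all-ones vector.

### 4.2 Stability and the von Neumann Entropy

**Proposition 4 (Concavity and Stability).** *Fix $\beta\neq0$ and work with covariance matrices.*

*(a) Among valid entropies with this $\beta$, the entropy $S_\beta$ is the largest. It is the only one that is a concave function of $\rho_\beta$ in every dimension.*

*(b) The best dimension-free Lipschitz constant of $\mathcal E_{\beta,\pi}$ in operator norm is*
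$$2|\beta|\int\frac{\alpha}{\alpha-1}\,d\pi(\alpha),$$
*where the integrand is $\infty$ at $\alpha=1$ and $1$ at $\alpha=\infty$.*

Thus $S_\beta$ has no dimension-free Lipschitz bound, whereas $H_2(\rho_\beta)$ has constant $4|\beta|$. No valid entropy with $\beta\ne0$ is both concave and uniformly Lipschitz.

### 4.3 Effective Ranks

Many quantities are used to count the effective dimensions of a covariance matrix. The next theorem lists all those that keep the basic laws of rank.

**Definition 3 (Effective Rank).** Let $r$ be a real function on non-zero positive semidefinite matrices of all sizes. Assume that it depends only on the non-zero eigenvalues, continuously for each fixed rank. We call $r$ an *effective rank* if:

- **(R1)** $r\ge1$, and $r(C)=\operatorname{rank}C$ when the non-zero eigenvalues of $C$ coincide;
- **(R2)** $r(A\otimes B)=r(A)\,r(B)$;
- **(R3)** $r(A+B)\le r(A)+r(B)$.

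**Theorem 5 (Classification of Effective Ranks).** *The effective ranks are exactly the ordinary rank and the functions*
$$r(C)=\exp\int H_\alpha\!\left(\frac{C^\gamma}{\operatorname{Tr}C^\gamma}\right)d\pi(\alpha),$$
*where $0<\gamma\le1$ and $\pi$ is a probability measure on $[1/\gamma,\infty]$.*

The table locates some familiar choices, each with $\pi=\delta_\alpha$. Several individual cases of (R3) are known; the first row, for example, is due to Roy & Vetterli (2007). The new statement is that the family in Theorem 5 is complete.

| Quantity | $\gamma$ | $\alpha$ | (R3) |
|---|---|---|---|
| $\exp H_1(C/\operatorname{Tr}C)$, the Vendi score (Friedman & Dieng, 2023) | $1$ | $1$ | holds |
| Participation ratio $(\operatorname{Tr}C)^2/\operatorname{Tr}C^2$ | $1$ | $2$ | holds |
| Intrinsic dimension $\operatorname{Tr}C/\lVert C\rVert$ | $1$ | $\infty$ | holds |
| $(\operatorname{Tr}C^{1/2})^2/\operatorname{Tr}C$ | $1/2$ | $2$ | holds |
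| Stable rank $\operatorname{Tr}C^2/\lVert C\rVert^2$ | $2$ | $\infty$ | fails |
| RankMe (Garrido et al., 2023) of data with Gram matrix $C$ | $1/2$ | $1$ | fails |

## 5 Conclusions and Limitations

A continuous, normalised, extensive spectral entropy with sub-extensive mixing has a temperature, and it is an average of Rényi entropies of the corresponding Gibbs matrix. This gives an axiomatic basis to the density matrices used for covariances and networks. It also shows that sub-additivity for general covariance matrices cannot be recovered by choosing another non-trivial entropy within these axioms.

The theorem does not select a numerical value of $\beta$. It makes no claim about predictive accuracy or estimation from finite samples. The composition law is a modelling choice: Kronecker sums lead to exponentials of $C$, and Kronecker products lead to powers of $C$. Entropies that depend on eigenvectors are outside our scope.

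## 6 Impact Statement

This work is theoretical. Its practical consequence is that entropy comparisons of pooled covariance matrices should not assume sub-additivity without checking a condition such as that of Theorem 3(b).

## A Appendix

### A.1 Proof of Theorem 1

**Sufficiency.** Continuity and (A1) are immediate for $\mathcal E_{\beta,\pi}$. Axiom (A2) follows from $\rho_\beta(A\boxplus B)=\rho_\beta(A)\otimes\rho_\beta(B)$.

Write $\rho_\beta(A\oplus B)=q_1\rho_1\oplus q_2\rho_2$, where $\rho_1=\rho_\beta(A)$, $\rho_2=\rho_\beta(B)$ and $q_1+q_2=1$. For $1<\alpha<\infty$, Jensen's inequality gives
$$H_\alpha(q_1\rho_1\oplus q_2\rho_2)=\frac{-1}{\alpha-1}\log\sum_iq_ie^{-(\alpha-1)(H_\alpha(\rho_i)-\log q_i)}\le\sum_iq_i\bigl(H_\alpha(\rho_i)-\log q_i\bigr).$$
The inequality extends to $\alpha=1,\infty$ by continuity. Integrate against $\pi$ and use $\sum_iq_i(a_i-\log q_i)\le\log\sum_ie^{a_i}$. This gives (1), and hence (A3) with $K=\log2$.

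**Notation for the converse.** Let $\mathcal E$ be valid. On covariance matrices, (A1) and (A2) with a $1\times1$ factor give $\mathcal E(C+cI)=\mathcal E(C)$ for $c\ge0$. It therefore suffices to treat *spectra*, by which we mean finite multisets in $[0,\infty)$ that contain $0$.

Every spectrum $0=\lambda_1\le\dots\le\lambda_m$ also occurs in the graph domain. Let $\Pi_k$ be the Laplacian of the complete graph on the first $k$ vertices, with weights $1/k$. These matrices are nested orthogonal projections of rank $k-1$. Hence $\sum_{j=2}^m(\lambda_j-\lambda_{j-1})\Pi_{m+2-j}$ is a Laplacian with the given spectrum. One proof thus covers both domains.

Identify a spectrum $X$ with the expression $\sum_{\lambda\in X}x^\lambda$, and write $|X|$ for its size. Direct sums become sums, and Kronecker sums become products. With $N=e^{\mathcal E}$ we have
$$1\le N(X)\le|X|,\qquad N(XY)=N(X)N(Y),\qquad N(kX)=kN(X)\quad(k=1,2,\dots).$$

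#### Step 1: The triangle inequality

The following refines the tensor-power argument for absolute values (Artin, 1967).

**Lemma 1.** $N(X+Y)\le N(X)+N(Y)$.

*Proof.* We may assume that $K$ is non-negative and non-decreasing. Put $m=|X|+|Y|$ and $n=Jq$, with $J,q$ positive integers. Partition $\{0,\dots,n\}$ into non-empty sets $I_i\subset[iq,(i+1)q]$, for $0\le i<J$. Then
$$(X+Y)^n=\sum_{i=0}^{J-1}X^{iq}Y^{n-(i+1)q}W_i,\qquad W_i=\sum_{k\in I_i}\binom nkX^{k-iq}Y^{(i+1)q-k}.$$
We have $N(W_i)\le|W_i|\le m^q\sum_{k\in I_i}\binom nk$. Since $N(X),N(Y)\ge1$, the value of $N$ on the $i$-th summand is at most
$$m^q\sum_{k\in I_i}\binom nkN(X)^kN(Y)^{n-k}\le m^q\bigl(N(X)+N(Y)\bigr)^n.$$
Apply (A3) a total of $J-1$ times and divide by $n$:
$$\mathcal E(X+Y)\le\log\bigl(N(X)+N(Y)\bigr)+\frac{\log m}{J}+\frac{J\,K(m^n)}{n}.$$
Let $q\to\infty$ and then $J\to\infty$. ∎

#### Step 2: Automatic differentiability

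Let $\mathcal P_d$ be the open cone of real polynomials of degree $d$ whose $d+1$ coefficients are all positive. Its integer points are spectra. Extend $N$ to its rational points by homogeneity. The extension is sub-additive and multiplicative, and $0<N(P)\le P(1)$.

Suppose that $P,P'$ are rational and that $|P'-P|<\epsilon P$ coefficientwise, for a rational $\epsilon<1$. Then $P'=(1-\epsilon)P+R$ with $R\in\mathcal P_d$ and $R(1)\le2\epsilon P(1)$. Hence $N(P')\le N(P)+2\epsilon P(1)$. It follows that $N$ is locally Lipschitz. It therefore extends to a locally Lipschitz, convex, homogeneous function on each $\mathcal P_d$, and remains multiplicative.

The extension is strictly positive. Suppose $N(P_0)=0$, and let $L$ be a Lipschitz constant near $P_0$. Dirichlet's approximation theorem gives an integer $k\ge1$ and an integer point $P$ within $\epsilon$ of $kP_0$. For small $\epsilon$ we get $1\le N(P)=kN(P/k)\le L\epsilon$, which is impossible.

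Set $t=x/(1+x)$, so that $x^j/(1+x)^d=t^j(1-t)^{d-j}$. Let $\mathcal R$ be the algebra of real rational functions of $t$ with no pole in $[0,1]$. By Pólya's theorem (1928), a polynomial that is strictly positive on $[0,1]$ has strictly positive coefficients in the basis $t^j(1-t)^{d-j}$ for all large $d$. Consequently
$$\mathcal R=\{Q/P:\ P\in\mathcal P_d,\ \deg Q\le d,\ d\ge0\}.$$

**Lemma 2.** *There is a linear functional $\Lambda$ on $\mathcal R$ with the following properties.*

*(a) $\frac{d}{du}\log N(P+uQ)\big|_{u=0}=\Lambda(Q/P)$ whenever $P\in\mathcal P_d$ and $\deg Q\le d$.*

*(b) For polynomials $p(t),q(t)$ of bounded degree with $p>0$ on $[0,1]$, the value $\Lambda(q/p)$ is continuous in their coefficients.*

*(c) $\Lambda(1)=1$, and $\Lambda(f^2)\le\Lambda(f)^2$ for all $f\in\mathcal R$.*

*Proof.* By multiplicativity and the Lipschitz property in $\mathcal P_{2d}$,
$$N(P+uQ)\,N(P-uQ)=N(P^2-u^2Q^2)=N(P)^2+O(u^2).$$
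The one-sided directional derivatives of the convex function $N$ therefore satisfy $N'(P;Q)=-N'(P;-Q)$. A convex function with this property everywhere on an open set is continuously differentiable (Rockafellar, 1970, Theorems 25.2 and 25.5).

By multiplicativity, the derivative in (a) is unchanged when $(Q,P)$ is replaced by $(QR,PR)$ with $R\in\mathcal P_e$. Passing to common denominators shows that it depends only on $Q/P$, and depends on it linearly. This defines $\Lambda$. Part (b) follows from continuity of the gradient, because a single degree $d$ in Pólya's theorem works throughout a neighbourhood of $p$.

Homogeneity gives $\Lambda(1)=1$. Put $f=Q/P$ and $F(u)=N(P+uQ)$. Then
$$F'(u)=F(u)\,\Lambda\Bigl(\frac f{1+uf}\Bigr)=F(u)\Bigl[\Lambda(f)-u\,\Lambda\Bigl(\frac{f^2}{1+uf}\Bigr)\Bigr].$$
By (b), $F''(0)$ exists and equals $F(0)[\Lambda(f)^2-\Lambda(f^2)]$. It is non-negative by convexity. ∎

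#### Step 3: The exceptional point

The next lemma is a form of the moment representation for quadratic forms with one exceptional square (Pontryagin, 1944; Berg et al., 1988). We give a direct proof.

**Lemma 3.** *There are $t_0\in[0,1]$, $b\in\mathbb R$ and a finite non-negative measure $\sigma$ on $[0,1]$ such that, for all $f\in\mathcal R$,*
$$\Lambda(f)=f(t_0)+bf'(t_0)-\int\frac{f(t)-f(t_0)-f'(t_0)(t-t_0)}{(t-t_0)^2}\,d\sigma(t).\tag{2}$$
*The integrand is read as $f''(t_0)/2$ at $t=t_0$.*

*Proof.* Extend $\Lambda$ complex-linearly. Lemma 2(b) extends to complex denominators without zeros on $[0,1]$, by multiplying by the conjugate polynomial.

Taking difference quotients shows that $G(z)=\Lambda((z-t)^{-1})$ is holomorphic off $[0,1]$, and that its derivatives may be taken inside $\Lambda$. The same argument for $\Lambda((1-ut)^{-1})$ near $u=0$ gives $G(z)=\sum_k\Lambda(t^k)z^{-k-1}$ near infinity. Partial fractions and Cauchy's formula now yield
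$$\Lambda(f)=\frac1{2\pi i}\oint f(z)G(z)\,dz,\tag{3}$$
for any positively oriented ellipse around $[0,1]$ that leaves the poles of $f$ outside.

For $n\ge2$, define a Hermitian form on complex polynomials by
$$[p,q]=\Lambda(p\bar q)-\frac1n\int_0^1p\bar q\,dt.$$
By Lemma 2(c), applied to real and imaginary parts, it is negative definite on $\ker\Lambda$. Also $[1,1]>0$. Its signature on the space $V_n$ of polynomials of degree at most $n$ is therefore $(1,n)$.

Define $T:V_n\to V_n$ by $[Tp,q]=[tp,q]$ for $p,q\in V_n$. This operator is self-adjoint for the form, and $Tp=tp$ when $\deg p<n$. It has an eigenvector $v$ with $[v,v]\ge0$. Indeed, if an eigenvector has negative square, its orthogonal complement is invariant and has signature $(1,n-1)$, so we may descend in dimension.

Write $Tv=\bar z_nv$. If $\deg q<n$, then $y=(t-z_n)q$ satisfies $[y,v]=0$. This forces $[y,y]\le0$, since otherwise the orthogonal complement of $y$ would be negative definite. For real $q$ we obtain
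$$\Lambda(g_nq^2)\le\frac1n\int_0^1g_nq^2\,dt,\qquad g_n(t)=\frac{(t-z_n)(t-\bar z_n)}{1+|z_n|^2}.$$
Along a subsequence, $z_n$ converges on the Riemann sphere. Then $g_n$ converges to a polynomial $g$ that is either $1$ or a positive multiple of $(t-z)(t-\bar z)$. In the limit, $\Lambda(gq^2)\le0$ for every real polynomial $q$.

Let $f\in\mathcal R$ be strictly positive on $[0,1]$. By Runge's theorem, $\sqrt f$ is a uniform limit of real polynomials on a thin filled ellipse around $[0,1]$. Hence (3) gives $\Lambda(gf)\le0$. If $g$ had no zero in $[0,1]$, the choice $f=1/g$ would give $\Lambda(1)\le0$. So $g$ is a positive multiple of $(t-t_0)^2$ for some $t_0\in[0,1]$.

The functional $f\mapsto-\Lambda((t-t_0)^2f)$ is thus positive on $\mathcal R$, which contains the constants and is dense in $C[0,1]$. By the Riesz representation theorem it is integration against a finite measure $\sigma$. Subtracting the linear Taylor polynomial of $f$ at $t_0$ gives (2), with $b=\Lambda(t-t_0)$. ∎

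We use (2) to extend $\Lambda$ to continuous functions on $[0,1]$ that are $C^2$ near $t_0$. The extension is continuous under uniform convergence combined with $C^2$ convergence near $t_0$.

Put $\ell=\log(1+x)$ and $\kappa=\mathcal E(\{0,1\})$. Integrating Lemma 2(a) along the segment from $(1+x)^d$ to $P\in\mathcal P_d$ gives
$$\log N(P)=\Lambda(\log P-d\ell)+\kappa d.\tag{4}$$
Formula (4) holds for every integer spectrum $P$ with largest element $d$, even if some coefficients vanish. To see this, apply it to $P\cdot(1+x)^d\in\mathcal P_{2d}$ and use multiplicativity.

#### Step 4: The Rényi orders

**Lemma 4.** *If $\mathcal E(\{0,3\})>0$, then $\mathcal E$ agrees on all integer spectra with some $\mathcal E_{\beta,\pi}$.*

*Proof.* We use only (2), (4) and (A1). Substitute $x=e^{-s}$, so that $t=1/(1+e^s)$ with $s\in[-\infty,\infty]$. Let $\beta$ correspond to $t_0$. Let $\nu$ be the measure $(t-t_0)^{-2}d\sigma$ on $\{t\ne t_0\}$, written in the variable $s$.

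Reflecting spectra by $\lambda\mapsto d-\lambda$ replaces $t$ by $1-t$ in (4), and exchanges $\rho_\beta$ with $\rho_{-\beta}$. It preserves (A1) and the spectrum $\{0,3\}$. We may therefore assume that $\beta\in[0,\infty]$.

*Two-level spectra.* For $\tau\in\mathbb R$, write $\tau_\pm=\max(\pm\tau,0)$ and set
$$X_{\tau,d}=\lceil e^{d\tau_-}\rceil+\lceil e^{d\tau_+}\rceil x^d.$$
As $d\to\infty$, the function $d^{-1}\log X_{\tau,d}$ converges to $\tau_-+(\tau-s)_+$ uniformly in $s$. If $\tau\ne\beta$, it also converges in $C^2$ near $t_0$ as a function of $t$, because one term dominates exponentially there. By (4),
$$\frac{\mathcal E(X_{\tau,d})}d\to\tau_-+w(\tau),\qquad w(\tau):=\kappa+\Lambda\bigl[(\tau-s)_+-\ell\bigr].$$
Since $d^{-1}\log|X_{\tau,d}|\to|\tau|$, axiom (A1) gives
$$-\tau_-\le w(\tau)\le\tau_+\qquad(\tau\ne\beta).\tag{5}$$

If $\tau<\tau'$ lie on the same side of $\beta$, then $(\tau'-s)_+-(\tau-s)_+$ is constant near $\beta$. Formula (2) gives
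$$w(\tau')-w(\tau)=\begin{cases}-\displaystyle\int_\tau^{\tau'}\nu\{s<u\}\,du,&\tau'<\beta,\\[3mm]\tau'-\tau+\displaystyle\int_\tau^{\tau'}\nu\{s>u\}\,du,&\tau>\beta.\end{cases}\tag{6}$$

*There is no mass below $\beta$.* By (6), $w$ is non-increasing on $(-\infty,\beta)$. By (5), it is non-positive on $(-\infty,0)$ and its limit at $\beta$ from below is non-negative. Hence $w=0$ on $(-\infty,\beta)$, and $\nu\{s<\beta\}=0$.

So $\sigma$ is supported on $[0,t_0]\subset[0,\tfrac12]$, and $\Lambda$ can be applied to $\ell$ and $\log P$ separately. The equation $w=0$ now reads $\kappa=\Lambda(\ell)$. Formula (4) becomes
$$\mathcal E(P)=\Lambda(\psi),\qquad\psi(s)=\log P(e^{-s}).$$

*The number $\beta$ is finite.* If $\beta=\infty$, then $\sigma$ is concentrated at $t=0$. The function $\log(1+x^3)$ vanishes there together with its first two derivatives. This gives $\mathcal E(\{0,3\})=0$, contrary to the hypothesis.

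*The mass above $\beta$.* For $\tau>\beta$, (5) says that $-\tau\le w(\tau)-\tau\le0$. Letting $\tau\downarrow\beta$ and $\tau'\to\infty$ in (6) gives $\int(s-\beta)\,d\nu\le\beta$. In particular, $\nu$ has no atom at $\infty$, and the linear term in the integrand of (2) is integrable against $\nu$. With derivatives now taken in $s$, we can write
$$\Lambda(f)=f(\beta)-cf'(\beta)-af''(\beta)+\int_{(\beta,\infty)}\bigl(f(\beta)-f(s)\bigr)\,d\nu(s).\tag{7}$$
Here $c\in\mathbb R$, and $a\ge0$ comes from a possible atom of $\sigma$ at $t_0$.

For the spectrum $X_{\beta,d}$ we have $\psi(\beta)\le\log3$, $|\psi'|\le d$ and $\psi''(\beta)\ge2d^2/9$. Thus $0\le\mathcal E(X_{\beta,d})\le O(d)-2ad^2/9$, which forces $a=0$.

For $\tau>\beta$, formula (7) gives
$$w(\tau)=\tau-\beta+c+\int\min(s-\beta,\tau-\beta)\,d\nu(s).$$
Letting $\tau\downarrow\beta$ and $\tau\to\infty$ in (5), we find
$$c\ge0,\qquad c+\int(s-\beta)\,d\nu\le\beta.\tag{8}$$

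If $\beta=0$, then $c=0$ and $\nu=0$, so $\mathcal E=\psi(0)=\log m$. If $\beta>0$, the entropies of $\rho_\beta$ are
$$H_1=\psi(\beta)-\beta\psi'(\beta),\qquad H_\alpha=\psi(\beta)+\frac{\psi(\beta)-\psi(\alpha\beta)}{\alpha-1},\qquad H_\infty=\psi(\beta).\tag{9}$$
Give $\pi$ mass $c/\beta$ at $1$. On $(1,\infty)$, let it be the image of $\beta^{-1}(s-\beta)\,d\nu$ under $s\mapsto s/\beta$. By (8), the mass assigned so far is at most one; place the remainder at $\infty$. Then (7) and (9) give $\mathcal E=\mathcal E_{\beta,\pi}$ on integer spectra. ∎

#### Step 5: Passage to all spectra

By continuity, $\mathcal E(\{0,h\})\to\log2$ as $h\to0$. Rescaling all eigenvalues preserves the axioms. For all large $n$, Lemma 4 therefore gives $(\beta_n,\pi_n)$ representing $\mathcal E$ on spectra contained in $\frac1{n!}\mathbb Z$.

Fix a rational $h>0$ with $\mathcal E(\{0,h\})>0$. For large $n$ this number is at most $S_{\beta_n}(\{0,h\})$, because $H_\alpha\le H_1$. Since $S_\beta(\{0,h\})\to0$ as $|\beta|\to\infty$, the sequence $\beta_n$ is bounded.

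Pass to a subsequence with $\beta_n\to\beta$ and $\pi_n\to\pi$ weakly on the compact space $[1,\infty]$. For a fixed spectrum, $H_\alpha(\rho_\beta)$ is jointly continuous in $(\alpha,\beta)$. Hence $\mathcal E=\mathcal E_{\beta,\pi}$ on rational spectra, and then on all spectra by continuity.

#### Step 6: Uniqueness

Let $\beta>0$. By (9) and dominated convergence, as the real parameter $d$ tends to infinity,
$$\lim_d\frac{\mathcal E_{\beta,\pi}(X_{\tau,d})}d=w(\tau)=\begin{cases}0,&0<\tau<\beta,\\[1mm]\displaystyle\int\min\Bigl\{\tau,\frac{\alpha(\tau-\beta)}{\alpha-1}\Bigr\}\,d\pi(\alpha),&\tau>\beta.\end{cases}\tag{10}$$
If $\beta\le0$, the limit equals $\tau$ for every $\tau>0$. Thus $\mathcal E$ determines $\max(\beta,0)$, and by reflection it determines $\beta$.

For $\beta>0$, the right limit of $w$ at $\beta$ is $\beta\pi(\{1\})$. The measure $-w''=\nu$ on $(\beta,\infty)$ determines $\pi$ on $(1,\infty)$, and the total mass determines $\pi(\{\infty\})$. Reflection handles $\beta<0$. This proves Theorem 1. ∎

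The limit in (10) has slope at least $1$ wherever it is positive. For $(1-\varepsilon)S_\beta+\varepsilon S_{\beta'}$, the limit is $(1-\varepsilon)\tau$ on $(\beta,\beta')$. That function is therefore not valid, as claimed in Section 3.

### A.2 Proof of Corollary 2

We use the argument of Hyers (1941). Let $\mathcal E_k(C)=2^{-k}\mathcal E(C^{\boxplus2^k})$. Each $\mathcal E_k$ is a spectral function, and $|\mathcal E_{k+1}-\mathcal E_k|\le2^{-k-1}\varepsilon$. The sequence converges uniformly to a spectral function within $\varepsilon$ of $\mathcal E$.

Each $\mathcal E_k$ satisfies (A1) and (A2) up to $2^{-k}\varepsilon$, so the limit satisfies them exactly. It satisfies (A3) with $K+2\varepsilon$. Theorem 1 now applies. ∎

### A.3 Proof of Theorem 3

(a) The upper bound follows from (A1). Take $A=u\operatorname{diag}(0,1,\dots,m-1)$ and $B=u(m-1)I-A$. Both have simple extreme eigenvalues, so their entropies tend to $0$ as $u\to\infty$. Their sum is scalar and has entropy $\log m$.

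(b) Shift so that $\lambda_{\min}(A)=\lambda_{\min}(B)=0$. Write $Z_M=\operatorname{Tr}e^{-\beta M}$ and $\rho=\rho_\beta(A+B)$. Non-negativity of relative entropy gives
$$H_1(\rho)\le\beta\operatorname{Tr}\rho M+\log Z_M,$$
with equality for $M=A+B$. Add the cases $M=A$ and $M=B$, and subtract the equality:
$$H_1(\rho)\le\log Z_A+\log Z_B-\log Z_{A+B}.$$
We have $\mathcal E(A+B)\le H_1(\rho)$ and $\log Z_A=H_\infty(\rho_\beta(A))\le\mathcal E(A)$, and likewise for $B$. Finally, $-\log Z_{A+B}\le\beta\lambda_{\min}(A+B)$.

(c) The case $\beta=0$ is trivial, and $\beta>0$ follows from (b). For $\beta<0$, let $L$ be the Laplacian of the complete graph on four vertices. Let $L_e,L_f$ be the Laplacians of two disjoint edges. The matrices $u(L+L_e-L_f)$ and $u(L-L_e+L_f)$ are Laplacians with spectrum $\{0,2u,4u,6u\}$. As $u\to\infty$, their entropies tend to $0$, while the entropy of their sum $2uL$ tends to $\log3$. ∎

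### A.4 Proof of Proposition 4

(a) The entropy $H_1$ is concave, and $H_\alpha\le H_1$ for $\alpha\ge1$. Conversely, every positive definite density matrix has the form $\rho_\beta(C)$, so concavity extends to all density matrices by continuity.

Mix, with equal weights, a pure state and the uniform state on $M$ orthogonal directions. Concavity makes the entropy at least $\frac12\log M$. For this mixture, $H_1=\frac12\log M+\log2$, while $H_\alpha\le\frac\alpha{\alpha-1}\log2$ for $\alpha>1$. Dividing by $\log M$ and applying dominated convergence gives $\pi(\{1\})=1$.

(b) By Weyl's inequality, $\psi(s)=\log\operatorname{Tr}e^{-sC}$ is $|s|$-Lipschitz in $C$. For $1<\alpha<\infty$, the formula $H_\alpha=(\alpha\psi(\beta)-\psi(\alpha\beta))/(\alpha-1)$ gives the constant $2|\beta|\alpha/(\alpha-1)$. The case $\alpha=\infty$ is a limit. Integration gives the upper bound.

For the lower bound, assume $\beta>0$ by reflection. Take $0<\tau'<\beta<\tau$ and $d'=\tau d/\tau'$. The spectra $X_{\tau,d}$ and $X_{\tau',d'}$ have the same multiplicities. After shifting the first by $(d'-d)/2$, their diagonal matrices are at distance $(d'-d)/2$. By (10), the Lipschitz constant is at least $2\tau'w(\tau)/(\tau-\tau')$. Letting $\tau'\uparrow\beta$ gives the lower bound
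$$2\beta\int\min\Bigl\{\frac\tau{\tau-\beta},\frac\alpha{\alpha-1}\Bigr\}\,d\pi(\alpha).$$
Let $\tau\downarrow\beta$ and use monotone convergence. ∎

### A.5 Proof of Theorem 5

**Sufficiency.** Ordinary rank satisfies the axioms. For the other functions, only (R3) needs proof. For positive semidefinite $A,B$,
$$\operatorname{Tr}(A+B)^s\le\operatorname{Tr}A^s+\operatorname{Tr}B^s\quad(0<s\le1),$$
and the reverse inequality holds for $s\ge1$ (McCarthy, 1967). Moreover,
$$H_\alpha\Bigl(\frac{C^\gamma}{\operatorname{Tr}C^\gamma}\Bigr)=\frac{\alpha\log\operatorname{Tr}C^\gamma-\log\operatorname{Tr}C^{\alpha\gamma}}{\alpha-1}.$$
When $\gamma\le1\le\alpha\gamma$, this is no larger at $A+B$ than at $A\oplus B$. The endpoint orders follow by limits. Hence $r(A+B)\le r(A\oplus B)$. Inequality (1), applied to the negative logarithms of the non-zero eigenvalues after a common shift, gives $r(A\oplus B)\le r(A)+r(B)$.

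**Necessity.** By (R1) and (R2), $r$ is scale invariant. By (R3), $r\le\operatorname{rank}$ and $r(A\oplus B)\le r(A)+r(B)$. Thus $M\mapsto\log r(e^{-M})$ is a valid entropy. Theorem 1 gives the stated formula for some $\gamma\in\mathbb R$ and some $\pi$ on $[1,\infty]$, with powers taken on the range of $C$. It remains to restrict the parameters.

If $\gamma=0$, then $r$ is the rank. If $\gamma<0$, take $A=\operatorname{diag}(\epsilon,1-\epsilon,\tfrac12)$ and $B=I-A$. Then $r(A),r(B)\to1$ as $\epsilon\to0$, while $r(A+B)=3$. This violates (R3).

Now let $\gamma>0$. For $\|C\|=1$ we have $\log r(C)=\Lambda(\log\operatorname{Tr}C^s)$. Here $\Lambda$ is given by (7) with $\beta=\gamma$ and $a=0$, and $(c,\nu)$ corresponds to $\pi$ as in Lemma 4. This functional is continuous under uniform convergence on $[\gamma,\infty)$ combined with $C^1$ convergence near $\gamma$.

Let $A$ and $B$ be diagonal, each with non-zero eigenvalues $e^{-i}$ of multiplicity $k\binom di$, for $0\le i\le d$. Arrange that their supports share exactly one coordinate, where both equal $e^{-j}$ for some $1\le j\le d$. Then $\|A+B\|=1$. With $t=1/(1+e^s)$,
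$$\operatorname{Tr}(A+B)^s=2\operatorname{Tr}A^s\,\Bigl(1+\frac{\phi_j(s)}k\Bigr),\qquad\phi_j(s)=(2^{s-1}-1)\,t^j(1-t)^{d-j}.$$
By (R3), $\Lambda(\log(1+\phi_j/k))\le0$. Multiplying by $k$ and letting $k\to\infty$ gives $\Lambda(\phi_j)\le0$.

Let $f\ge0$ be a smooth function of $t$ with compact support in $(0,1)$. Its Bernstein polynomials are non-negative combinations of $t^j(1-t)^{d-j}$ with $j\ge1$, and they converge to $f$ in $C^1[0,1]$. The error vanishes at $0$, so it is at most $o(1)\,t\le o(1)\,e^{-s}$. We may therefore pass to the limit and obtain $\Lambda((2^{s-1}-1)f)\le0$.

Consequently $\Lambda(\phi)\le0$ for every smooth, compactly supported function $\phi(s)$ of either of two types:

- $\phi\ge0$, with support in $(1,\infty)$;
- $\phi\le0$, with support in $(-\infty,1)$.

If $\gamma>1$, a function of the first type with a positive maximum at $\gamma$ has $\Lambda(\phi)\ge\phi(\gamma)>0$, a contradiction. If $\gamma=1$, there is nothing more to prove.

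If $\gamma<1$, functions of the second type supported in $(\gamma,1)$ give $\nu((\gamma,1))=0$. Any function of the second type with $\phi(\gamma)=-1$ then satisfies
$$0\ge\Lambda(\phi)=-1-\nu([1,\infty))-c\,\phi'(\gamma).$$
The mass $\nu([1,\infty))$ is finite by (8), and $\phi'(\gamma)$ can be arbitrarily negative. Hence $c=0$, and $\pi$ is supported on $[1/\gamma,\infty]$. ∎
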